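# The Minimax Convergence Rate of First Order Methods for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maleki and Baraniuk proved that constant amplitude signals are least favorable for approximate message passing (AMP) with soft thresholding. We ask which sparse signals are least favorable for the *best* first order method, and how fast that method converges on them. Consider $n$ Gaussian measurements of a signal with about $k$ nonzeros in dimension $N$. The known worst case guarantee after $t$ iterations is $q^t$, where $q\approx 2k\log(N/k)/n$. For $q$ bounded away from one, we determine the minimax error at every $t$, up to a shift by a bounded number of iterations. It decays roughly like $(q/t)^t$ for the first $2\log(N/k)$ iterations and equals $(N/k)^{1+o(1)}(k/n)^t$ afterwards. Thus not knowing the support costs about $\log(N/k)/\log(n/k)$ extra iterations, however high the required accuracy. We also identify the least favorable signals. Their amplitudes spread over many scales, and the rescaled log-amplitudes have a unique limit law, which for large $t$ has distribution function $\theta e^{1-\theta}$ on $[0,1]$.**

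## I. First order methods for sparse recovery

### A. The recovery problem

We observe $y=Ax_o+\xi$. The matrix $A\in\mathbb R^{n\times N}$ has iid $N(0,1/n)$ entries, and $\xi$ has iid $N(0,\nu)$ entries. The entries of $x_o$ are iid with law
$$G_\epsilon=(1-\epsilon)\delta_0+\epsilon G,\qquad \mathbb E_GX^2=1,\qquad 0<\epsilon<1 .$$
The three objects $A,\xi,x_o$ are independent. As in [1], we first let $N\to\infty$ with $n/N\to\delta$, keeping the other parameters and the number of iterations fixed. We write $k=\epsilon N$.

### B. General first order methods

Following [2], a method with $t$ iterations computes
$$
\begin{aligned}
v^j&=A^*F_{j,1}(y,z^1,\dots,z^{j-1})+F_{j,2}(v^1,\dots,v^{j-1}),\\
z^j&=AF_{j,3}(v^1,\dots,v^j)+F_{j,4}(y,z^1,\dots,z^{j-1}),
\end{aligned}
$$
and returns $x^t=F(v^1,\dots,v^t)$. All functions act componentwise.

We also allow the method to tune itself. Each function may be selected by any data dependent rule from a family that does not depend on $N$, is uniformly Lipschitz, and is compact in the norm $\sup_x|F(x)|/(1+\|x\|)$. Call this class $\mathcal A_t$. It contains iterative soft thresholding, FISTA and AMP, with step sizes, thresholds and momentum chosen adaptively from bounded ranges.

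### C. Minimax denoising

Let $Z\sim N(0,1)$, with density $\phi$. The risk of a denoiser $\eta$ is $r_\eta(\mu)=\mathbb E(\eta(\mu+Z)-\mu)^2$. Let $\mathrm{mmse}(G,\sigma)$ be the least mean square error in estimating $X\sim G_\epsilon$ from $X+\sigma Z$. It is concave in $G$ and nondecreasing in $\sigma$. The minimax theorem gives
$$
M(\epsilon):=\inf_\eta\Big[(1-\epsilon)r_\eta(0)+\epsilon\sup_\mu r_\eta(\mu)\Big]=\sup_G\mathrm{mmse}(G,1),\tag{1}
$$
where this supremum is over all probability laws. Moreover $\epsilon\le M(\epsilon)\le1$, and $M(\epsilon)\sim2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$ [3], [4]. Define
$$
\rho=\frac{\epsilon}{\delta},\qquad \ell=\frac{M(\epsilon)}{\epsilon},\qquad q=\rho\ell=\frac{M(\epsilon)}{\delta}.
$$
Thus $\rho=\lim k/n$ and $1\le\ell\asymp\log(e/\epsilon)$.

## II. Drawback of the one step analysis

The paper [1] defines a minimax error over all first order methods in the deterministic framework and finds it too pessimistic. In the statistical framework it then studies three particular algorithms. We study the statistical minimax error itself:
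$$
MSE^t(\mathbf a,G)=\limsup_{N\to\infty}\frac{\mathbb E\|x^t-x_o\|_2^2}{\mathbb E\|x_o\|_2^2},\qquad
V_t=\inf_{\mathbf a\in\mathcal A_t}\ \sup_{G:\,\mathbb E_GX^2=1}MSE^t(\mathbf a,G).
$$

Suppose $\nu=0$. To our knowledge, the best available bound is $V_t\le q^t$. It follows from AMP with the minimax denoiser, whose phase transition is $q=1$ [5]. The guarantees for soft thresholding AMP [6] and projected gradient descent [7] also have contraction factors of order $k\log(N/k)/n$.

The bound $q^t$ maximizes over $G$ separately at each iteration. But a coefficient is hard to estimate only when it is near the current detection threshold, and that threshold keeps falling. A single $G$ must divide its mass among the iterations.

For comparison, suppose the support is revealed. AMP with the identity denoiser on the active columns then has error $\rho^t$ [8]. For Gaussian $G$, no first order method on those columns improves on $(1-\rho)\rho^t$ [2]. The gap between $\rho^t$ and $q^t$ is the exponential factor $\ell^t$.

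The closest earlier results do not close this gap. For each known $G$, the optimal error is given by a scalar recursion [2], [9], but those papers do not maximize it over $G$. The ratio $\rho$ appears in small noise analyses of a fixed prior [10], [11], which are not uniform in $G$. Superlinear convergence has been obtained for instance-tuned thresholding under coherence assumptions [12], with no minimax characterization.

Some of our ingredients have precedents. The number of amplitude scales enters the iteration count of CoSaMP [13]. Geometrically spaced amplitudes are used to help the decoder in sparse superposition codes [14]. Tuning AMP by Stein's unbiased risk estimate is taken from [15], [16].

## III. Main contributions

Fix $q_0<1$ and assume throughout that $q\le q_0$. Constants $C$ depend only on $q_0$ and may change from line to line. Put $\bar t=\min(t,\ell)$ and
$$
B(t)=\begin{cases}(q/t)^t\,e^{t^2/(2\ell)},&1\le t\le\ell,\\[2pt] e^{\ell/2}\rho^t,&t\ge\ell.\end{cases}
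$$

**Theorem III.1.** *Let $\nu=0$. For every $t\ge1$,*
$$(2\bar t)^{-C}B(t)\le V_t\le(2\bar t)^CB(t).$$
*One algorithm, which knows neither $G$ nor $t$, achieves the upper bound. The lower bound holds at a single distribution $G_t$, even for methods that know it. This distribution is the same for all $t>\ell$.*

For fixed $(\epsilon,\delta)$ this gives $V_t\asymp\rho^t$, the rate for a known support. As $\epsilon\to0$, we have $V_t=\epsilon^{-1+o(1)}\rho^t$ uniformly in $t\ge\ell$.

The factors $(2\bar t)^{\pm C}$ amount to a bounded number of iterations, and the resulting count is stable under noise. Let $t^*(\alpha)$ and $t_B(\alpha)$ be the least positive integers with $V_t\le\alpha$ and $B(t)\le\alpha$, respectively.

**Theorem III.2.** *For $\nu\ge0$ and every $\alpha\in(0,1)$ with $\alpha\ge C\ell\nu$,*
$$|t^*(\alpha)-t_B(\alpha)|\le C.$$
*If also $\alpha\le B(\ell)$, then*
$$t^*(\alpha)=\frac{\log(1/\alpha)+\ell/2}{\log(1/\rho)}+O(1).$$

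The $O(1)$ is uniform in the sparsity, the sampling rate and the accuracy. We next describe the difficult instances.

**Definition III.3.** *Consider a sequence of tuples $(\epsilon,\delta,t,G)$ with $\nu=0$ and $\bar t\to\infty$. The distributions $G$ are asymptotically least favorable if*
$$\inf_{\mathbf a\in\mathcal A_t}MSE^t(\mathbf a,G)\ge e^{-o(\bar t)}V_t.$$

By Theorem III.1, the distributions $G_t$ have this property.

**Theorem III.4.** *Suppose that $G$ is asymptotically least favorable and $\bar t/\ell\to\kappa\in[0,1]$. Then, for every $\theta\in[0,1]$,*
$$\mathbb P_G\big(X^2\ge(q/\bar t)^{\theta\bar t}\big)\longrightarrow\theta e^{\kappa(1-\theta)}.$$
*In particular, if $t\ge\ell$, then $\mathbb P_G(X^2\ge\rho^{\theta\ell})\to\theta e^{1-\theta}$.*

Constant amplitude is therefore not least favorable for the best method. Nor is any distribution asymptotically least favorable at all times. At $t\sim\ell/2$ almost all the mass must satisfy $X^2\ge\rho^{\ell/2}$, whereas for $t\ge\ell$ only a fraction $\sqrt e/2$ does.

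## IV. Proofs of the main results

Set
$$L=\lfloor\ell\rfloor+1,\qquad T=\min(t,L),\qquad\beta=1-1/L,$$
$$q_1=(1+q_0)/2,\qquad q_2=(1+q_1)/2.$$
We will use $L\ge2$, $\rho L\le2$, $\epsilon L\le2$, $\beta^T\ge1/4$ and $\bar t\le T\le2\bar t$. Since $\log(3x)/x$ decreases on $[1,\infty)$,
$$(T/L)\log(3L)\le\log(3T).\tag{2}$$

### A. Denoisers

Let $\omega(\lambda)=\mathbb E[Z^2;|Z|\ge\lambda]\le3e^{-\lambda^2/4}$. Clipping an estimate means projecting it onto an interval. This cannot increase the error when the interval contains $\mu$. Write $h(y)=\eta(y)-y$, and call $\eta$ *regular* if $h$ and each of its derivatives are bounded.

**Lemma IV.1.** *(i) If $|h|\le K$ with $K\ge1$, then $r_\eta$ is $4K^2$-Lipschitz. For each $\gamma>0$, some regular denoiser has risk at most $r_\eta+\gamma$ everywhere.*

*(ii) For $\lambda\ge1$, let $\eta^\lambda(y)=y$ when $|y|>\lambda$. Otherwise let $\eta^\lambda(y)$ be $\eta(y)$ clipped to $[-2\lambda,2\lambda]$. Then $|\eta^\lambda(y)-y|\le3\lambda$, and its risk $r^\lambda$ satisfies*
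$$
r^\lambda(0)\le r_\eta(0)+\omega(\lambda),\qquad
r^\lambda(\mu)\le\begin{cases}r_\eta(\mu)+1,&|\mu|\le2\lambda,\\1+16\omega(\lambda),&|\mu|\ge2\lambda.\end{cases}
$$

*Proof:* (i) Differentiating the Gaussian density gives
$$r_\eta'(\mu)=\mathbb E[2(Z^2-1)h(\mu+Z)+Zh(\mu+Z)^2],$$
so $|r_\eta'|\le4K^2$. Replace $h$ by $h*\chi$, where $\chi$ is a smooth probability density with small support around zero. By Jensen's inequality the new risk is at most $r_\eta*\chi$.

(ii) Only the last bound needs comment. If $|\mu|\ge2\lambda$ and $|\mu+Z|\le\lambda$, then $|Z|\ge|\mu|/2\ge\lambda$, and the error is at most $2|\mu|\le4|Z|$. ∎

The next denoiser is almost minimax, while paying almost nothing at zero and only about one on large coefficients.

**Lemma IV.2.** *Let $R\ge L$ and $\Lambda^2=16\log(200R/\epsilon)$. There is a regular denoiser whose risk satisfies*

*(a) $r(\mu)\le\epsilon/R+14\mu^2$ for all $\mu$;*

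*(b) $r(\mu)\le L+C\log R$ for all $\mu$;*

*(c) $r(\mu)\le1+1/R$ for $|\mu|\ge\Lambda$.*

*Proof:* If $\eta$ is odd and $|\eta(y)|\le2|y|$, then
$$
\mathbb E\eta(\mu+Z)^2=e^{-\mu^2/2}\mathbb E[\eta(Z)^2\cosh\mu Z]\le r_\eta(0)+4(1+\mu^2-e^{-\mu^2/2})\le r_\eta(0)+6\mu^2.
$$
Consequently
$$r_\eta(\mu)\le2r_\eta(0)+14\mu^2.\tag{3}$$

First suppose $\log R\le L$. We construct denoisers $\eta^{(i)}$ with risks $r_i$. Since $M(\epsilon)<\epsilon L$, there is $\eta^{(0)}$ with $(1-\epsilon)r_0(0)+\epsilon\sup r_0\le\epsilon L$. By convexity we may take it odd. It satisfies $r_0(0)\le\epsilon L$ and $\sup r_0\le L$.

Put $y_0=\sqrt{L/56}$. Let $\eta^{(1)}$ vanish on $[-y_0,y_0]$, and elsewhere equal $\eta^{(0)}(y)$ clipped to $[-2|y|,2|y|]$. Then $r_1(0)\le\epsilon L$. For $|\mu|\le2y_0$, (3) gives $r_1(\mu)\le L+4$. For $|\mu|>2y_0$, the modification can increase the error only when $|\mu+Z|\le|\mu|/2$, and then the error is at most $4|Z|$. Hence $\sup r_1\le L+16$.

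Next set $\eta^{(2)}(y)=s\eta^{(1)}(y/s)$, where $s^2=1+60\log R/y_0^2\le3361$. A change of variables gives
$$
r_2(\mu)=s^3\int\big(\eta^{(1)}(u)-\mu/s\big)^2\phi\big(s(u-\mu/s)\big)\,du\le s^3r_1(\mu/s)\le L+C\log R,
$$
because $s^3\le1+C(\log R)/L$. Since $\eta^{(1)}$ vanishes on $[-y_0,y_0]$, the same integral gives
$$r_2(0)\le s^3e^{-(s^2-1)y_0^2/2}r_1(0)\le s^3R^{-30}\epsilon L\le\epsilon/(8R).$$

Apply Lemma IV.1(ii) to $\eta^{(2)}$ with $\lambda=\Lambda/2$, so that $\omega(\lambda)\le3\epsilon/(200R)$. The resulting denoiser obeys (3) and has risk at most $\epsilon/(4R)$ at zero. It satisfies (b), and it satisfies (a) and (c) with $2R$ in place of $R$. Lemma IV.1(i), with $\gamma=\epsilon/(2R)$, makes it regular.

If $\log R>L$, carry out the last step with $\eta^{(2)}=0$. This gives hard thresholding, whose risk is at most $(1+\lambda)^2\le C\log R$. ∎

Let $\eta_j$ be this denoiser for $R_j=(L+j)^2$, and let $\Lambda_j$ be the corresponding value of $\Lambda$. We also fix a regular $\eta_*$ with
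$$(1-\epsilon)r_{\eta_*}(0)+\epsilon\sup r_{\eta_*}\le\min(\epsilon L,q_1\delta).\tag{4}$$
To see that one exists, note that the right side exceeds $M(\epsilon)$. Clip a near minimizer in (1) to $[y-\lambda,y+\lambda]$, which adds at most $4\omega(\lambda)$ to the risk. Take $\lambda$ large and apply Lemma IV.1(i).

### B. State evolution

Our algorithm $\mathbf a^*$ starts from $x^0=0$ and $z^0=y$, and iterates
$$
\begin{aligned}
v^j&=x^{j-1}+A^*z^{j-1},&\hat\sigma_j&=\min(2,\|z^{j-1}\|_2/\sqrt n),\\
x^j&=\hat\sigma_j\,\eta(v^j/\hat\sigma_j),&z^j&=y-Ax^j+\frac{z^{j-1}}n\sum_i\eta'(v^j_i/\hat\sigma_j).
\end{aligned}
$$
At step $j$ it uses whichever $\eta\in\{\eta_*,\eta_j\}$ has the smaller value of $\sum_i(h^2+2h')(v_i^j/\hat\sigma_j)$. If $\hat\sigma_j=0$, it uses the identity. The maps $v\mapsto v+\sigma h(v/\sigma)$, $0\le\sigma\le2$, form a compact, uniformly Lipschitz family. So $\mathbf a^*\in\mathcal A_t$ for every $t$.

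**Lemma IV.3.** *Let $\nu\le1-q_1$. Then $MSE^t(\mathbf a^*,G)=e_t$, where $e_0=1$ and*
$$
\sigma_j^2=\nu+\rho e_{j-1},\qquad e_j=f_j\sigma_j^2,\qquad
f_j=\frac1\epsilon\min_{\eta\in\{\eta_*,\eta_j\}}\mathbb E_{G_\epsilon}r_\eta(X/\sigma_j).
$$
*Moreover $0<f_j\le L$ and $\rho f_j\le q_1$.*

*Proof:* The upper bounds follow from (4), and $f_j>0$ because $G_\epsilon$ is not a point mass. Hence $0<\sigma_j^2\le2$.

We use [8, Theorems 1 and 2]. For AMP with fixed Lipschitz denoisers, they state that the empirical law of $(v^j,x_o)$ converges almost surely to that of $(X+\sigma_jZ,X)$, $X\sim G_\epsilon$, against pseudo-Lipschitz functions of order two. They also give $\|z^{j-1}\|_2^2/n\to\sigma_j^2$. Here $\sigma_j^2$ is $\nu$ plus $1/\delta$ times the limiting error per coordinate of $x^{j-1}$.

Apply this to each of the $2^t$ selection patterns, with its own deterministic noise levels, capped at 2, in place of $\hat\sigma_j$. Since the denoisers are regular and $\|A\|=O(1)$, induction shows that using $\hat\sigma_j$ instead changes the iterates by $o(\sqrt N)$.

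By Stein's identity, the selection statistic divided by $N$ tends to $\mathbb E_{G_\epsilon}r_\eta(X/\sigma_j)-1$. So, with probability tending to one, every step selects a minimizer. Tied minimizers give the same $e_j$.

Finally, $\|x^t\|_2$ is at most a polynomial in $\|A\|$ times $\sqrt N+\|x_o\|_2+\|\xi\|_2$. These factors are independent, so the normalized squared errors are uniformly integrable and their expectations converge. ∎

**Lemma IV.4.** *Let $G$ be symmetric with $\mathbb E_GX^2=1$. Define $s_1^2=\rho$ and $s_{j+1}^2=\mathrm{mmse}(G,s_j)/\delta$. For all $\nu\ge0$ and $\mathbf a\in\mathcal A_t$,*
$$MSE^t(\mathbf a,G)\ge s_{t+1}^2/\rho.$$

*Proof:* For fixed Lipschitz functions, [2, Theorem 1] states that $\|x^t-x_o\|_2^2/N$ converges in probability to a limit at least $\mathrm{mmse}(G,\tilde s_t)$. In our model its recursion is $\tilde s_1^2=\nu+\rho$ and $\tilde s_{j+1}^2=\nu+\mathrm{mmse}(G,\tilde s_j)/\delta$. By monotonicity, $\tilde s_t\ge s_t$.

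For a self-tuning method, replace each selected function by its nearest neighbor in a finite $\gamma$-net of the family. With probability tending to one, $\|A\|$ and $\|y\|_2/\sqrt N$ are bounded, so the output changes by $O(\gamma\sqrt N)$. The cited bound holds simultaneously for the finitely many methods built from the net. Let $\gamma\to0$. ∎

### C. Upper bound

Define weights
$$w_j=(T/L)\beta^{T-j}\quad(j\le T),\qquad w_j=1\quad(T<j\le t).$$
The second case occurs only if $T=L$, so $w_j\le T/L$ always. Put
$$W=-\sum_{j\le t}\log w_j=T\log\frac LT+\binom T2\log\frac1\beta=\bar t\log\frac{\ell}{\bar t}+\frac{\bar t^{\,2}}{2\ell}+O(1).$$
Thus, with absolute constants,
$$\rho^te^W\asymp B(t).\tag{5}$$

**Lemma IV.5.** *Suppose the sequence in Lemma IV.3 satisfies*
$$\sigma_{j+1}^2\le\min(2\rho f_j,q_2)\,\sigma_j^2\qquad(j\le t).\tag{6}$$
*Then $\prod_{j\le t}(\rho f_j)\le(2T)^CB(t)$.*

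*Proof: Step 1: assign each coefficient to one iteration.* Let $J(x)$ be the largest $i\in\{1,\dots,t+1\}$ with $|x|\le\Lambda_i\sigma_i$, and let $J(x)=0$ if there is none. For $X\sim G$, put
$$p_j=\mathbb P(J=j),\qquad P_j=\mathbb P(J<j),\qquad g_j=P_j+Lp_j.$$
Bound the risk of $\eta_j$ using Lemma IV.2(c) when $J<j$, and (b) when $J=j$. Use (a) at zero and when $J>j$. If $J=i>j$, then (6) gives $X^2/\sigma_j^2\le2\Lambda_i^2\rho f_jq_2^{i-j-1}$. Hence
$$f_j\le g_j+d_j+b_jf_j,\tag{7}$$
where
$$d_j=2/R_j+Cp_j\log R_j,\qquad b_j=28\rho\sum_{i=j+1}^{t+1}\Lambda_i^2p_iq_2^{i-j-1}.$$

Let $u_j=w_jf_j\le T$ and $a_j=w_j(g_j+d_j)+2b_j$. We claim that
$$\zeta_j:=\log a_j+2b_j\log(eT)-\log u_j\ge0.\tag{8}$$
If $b_j\le1/2$, this follows from (7) and $(1-b_j)^{-1}\le e^{2b_j}$. Otherwise it follows from $a_j>1$ and $u_j\le T$.

*Step 2: sum the main terms.* Since $g_j=L(P_{j+1}-\beta P_j)$, the weighted sum telescopes:
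$$\sum_{j\le m}w_jg_j=T\big(\beta^{T-m}P_{m+1}-\beta^TP_1\big)\qquad(m\le T).\tag{9}$$
For $j>T$ we have $w_jg_j-1=Tp_j-(1-P_j)$. Put
$$D=\sum_{j=T+1}^t(1-P_j)=\mathbb E(\min(J,t)-T)_+.$$
Then
$$\sum_{j\le t}(w_jg_j-1)=-T(1-P_{t+1})-T\beta^TP_1-D\le-TP_1/4-D.\tag{10}$$

*Step 3: sum the error terms.* We have $\mathbb EJ\le T+1+D$. By Jensen's inequality,
$$\mathbb E\log(L+J)\le\log(3L)+\log(1+D).$$
Also $\Lambda_i^2\le C(L+\log(L+i))$ and $\rho L\le2$. Therefore
$$
\sum_jw_jd_j\le C\,\frac TL\big(1+\mathbb E\log(L+J)\big),\qquad
\sum_jb_j\le C\Big(1+\frac{\mathbb E\log(L+J)}L\Big).
$$
By (2) and $\log(eT)\le L$,
$$\mathcal E:=\sum_{j\le t}\big(w_jd_j+2b_j+2b_j\log(eT)\big)\le C\log(2T)+C\log(1+D).\tag{11}$$

*Step 4: combine.* Let $\psi(a)=a-1-\log a\ge0$. Substitute $\log a_j=a_j-1-\psi(a_j)$ in (8) and sum over $j$. Use (10) and (11), noting that $C\log(1+D)-D/2$ is bounded above. This gives
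$$\sum_{j\le t}\log u_j\le C\log(2T)-S,\tag{12}$$
where
$$S=\frac D2+\frac{TP_1}4+\sum_{j\le t}\big(\psi(a_j)+\zeta_j\big)\ge0.$$
Since $\prod(\rho f_j)=\rho^te^W\prod u_j$, the lemma follows from (5). ∎

When $\nu=0$, we have $\sigma_{j+1}^2=\rho f_j\sigma_j^2$. So (6) holds and $e_t=\prod_{j\le t}(\rho f_j)$. This proves the upper bound in Theorem III.1.

### D. Lower bound

The distribution $G_t$ will be a mixture of scaled copies of one distribution $H$. The copy assigned to iteration $j$ is nearly least favorable at that iteration. A small Gaussian component keeps it costly at later iterations.

**Lemma IV.6.** *There is a symmetric random variable $U$, independent of $Z$ and with $U^2\le CL$, such that the law $H$ of $U+Z/L$ satisfies $\mathrm{mmse}(H,1)\ge\epsilon(L-C)$.*

*Proof:* By (1) and concavity, some symmetric $U_0$ has a law with mmse at least $M(\epsilon)-\epsilon\ge\epsilon(L-2)$ at noise level one. Put $\lambda^2=4\log(3/\epsilon)\le CL$ and $U=U_0\mathbf 1\{|U_0|\le2\lambda\}$.

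Take any $\eta$. By Lemma IV.1, $r^\lambda$ is $36\lambda^2$-Lipschitz and is at most 17 outside $[-2\lambda,2\lambda]$. Also $r^\lambda\le r_\eta+17$ and $r^\lambda(0)\le r_\eta(0)+\epsilon$. Thus
$$
\begin{aligned}
\epsilon(L-2)&\le(1-\epsilon)r^\lambda(0)+\epsilon\mathbb Er^\lambda(U_0)\\
&\le(1-\epsilon)r^\lambda(0)+\epsilon\mathbb Er^\lambda(U+Z/L)+\epsilon(17+36\lambda^2/L)\\
&\le(1-\epsilon)r_\eta(0)+\epsilon\mathbb Er_\eta(U+Z/L)+C\epsilon.
\end{aligned}
$$
Minimize over $\eta$. ∎

*Proof of the lower bound in Theorem III.1:* Suppose that $G$ is the convolution of some law with $N(0,v)$. Revealing the support indicator and the other summand shows that
$$\mathrm{mmse}(G,\sigma)\ge\epsilon\sigma^2v/(v+\sigma^2).\tag{13}$$
The recursion of Lemma IV.4 then satisfies $s_{j+1}^{-2}\le\rho^{-1}(s_j^{-2}+v^{-1})$. Hence
$$s_{j+m}^{-2}\le\rho^{-m}\Big(s_j^{-2}+\frac1{(1-\rho)v}\Big).\tag{14}$$
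For $G=N(0,1)$, this gives $s_{t+1}^2/\rho\ge(1-\rho)\rho^t$, which proves the bound when $L$ is bounded.

We may therefore assume that $\gamma:=C_1(\log L)/L\le1/2$, where $C_1\ge2$ is chosen below and depends only on $q_0$. Define
$$P_{j+1}=\frac jT\,\beta^{j-T}\qquad(0\le j\le T),$$
$$p_j=P_{j+1}-P_j=\frac{\beta^{j-1-T}}T\Big(1-\frac jL\Big)\qquad(1\le j\le T).$$
Then $0\le p_j\le4/T$, $\sum p_j=1$, and $P_j+Lp_j=1/w_j$.

Choose an absolute constant $c\in(0,1]$ with $c\rho\,\mathbb E_HX^2\le1$. Define scales by
$$\tau_1^2=c\rho,\qquad\tau_{j+1}^2=(1-\gamma)\rho\tau_j^2/w_j\quad(j\le T).$$
Since $1/w_j=P_j+Lp_j\le L$ and $(1-\gamma)L\le\ell$, we have $\tau_{j+1}^2\le q_0\tau_j^2$. Let $H_j$ be $H$ scaled by $\tau_j$, and set
$$G_t=\frac1L\,N(0,v_0)+\beta\sum_{j=1}^Tp_jH_j,$$
where $v_0\ge1$ makes the second moment equal to one.

Fix $j\le T$. Use concavity, Lemma IV.6 for $H_j$, and (13) with $v=\tau_i^2/L^2$ for each $H_i$ with $i<j$. This gives
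$$
\begin{aligned}
\frac{\mathrm{mmse}(G_t,\tau_j)}{\epsilon\tau_j^2}
&\ge\beta\Big[(L-C)p_j+\sum_{i<j}p_i\big(1-\min(1,L^2q_0^{j-i})\big)\Big]\\
&\ge\beta\Big[\frac1{w_j}-\frac{C\log L}T\Big]\ \ge\ \frac{1-\gamma}{w_j}.
\end{aligned}
$$
The constant $C$ here does not depend on $C_1$. Since $w_j\le T/L$, the last inequality holds for $C_1$ large enough.

Thus $\mathrm{mmse}(G_t,\tau_j)/\delta\ge\tau_{j+1}^2$. By monotonicity, $s_j\ge\tau_j$ for $j\le T+1$. By (2),
$$\tau_{T+1}^2=c\rho^{T+1}(1-\gamma)^Te^W\ge(2T)^{-C}\rho^{T+1}e^W.$$
If $t>T$, then $T=L$, and every component of $G_t$ has a Gaussian factor of variance $v=\tau_{T+1}^2/L^2$. By (14),
$$s_{t+1}^2\ge\frac{\rho^{t-T}\tau_{T+1}^2}{1+L^2/(1-q_0)}.$$
In both cases $s_{t+1}^2/\rho\ge(2T)^{-C}\rho^te^W$. Lemma IV.4 and (5) finish the proof. This lower bound holds for every $\nu\ge0$. ∎

### E. Number of iterations

*Proof of Theorem III.2:* Differentiation gives $(\log B)'(t)\le\log(q_0/\bar t)$. Hence, for any given $C$, there is an integer $m$, depending only on $C$ and $q_0$, such that
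$$B(t+m)\le(2\bar t)^{-C}B(t)\quad(t\ge1),\qquad(2\bar t)^CB(t)\le B(t-m)\quad(t>m).\tag{15}$$
The lower bound just proved now gives $V_t\ge B(t+m)$. So $t^*(\alpha)\ge t_B(\alpha)-m$.

For the converse, let $K=2/(1-q_1)$ and assume $KL\nu\le\alpha<1$. Lemma IV.3 applies and gives $e_j\le q_1e_{j-1}+L\nu$. So once the error is at most $\alpha$, it stays there.

Suppose $e_{t+1}>\alpha$. Then $e_j>\alpha$ and $\sigma_j^2\ge e_j/L>K\nu$ for all $j\le t+1$. The identity $\sigma_{j+1}^2=\nu+\rho f_j\sigma_j^2$ now implies (6). It follows that $\nu/\sigma_j^2\le q_2^{t+1-j}/K$. By Lemma IV.5,
$$
\alpha<e_t=\prod_{j\le t}\frac{\rho f_j}{1-\nu/\sigma_j^2}\le(2\bar t)^CB(t).
$$
By (15), this is impossible for $t=t_B(\alpha)+m$. Since $G$ was arbitrary, $t^*(\alpha)\le t_B(\alpha)+m+1$. The explicit formula follows by solving $e^{\ell/2}\rho^t=\alpha$. ∎

### F. Coefficient distribution

*Proof of Theorem III.4:* Run $\mathbf a^*$ on $G$ and use the notation of Lemma IV.5. Definition III.3 and Theorem III.1 give $\sum_{j\le t}\log u_j\ge-o(T)$. By (12), $S=o(T)$. In particular $P_1\to0$ and $D=o(T)$, so (11) gives $\mathcal E=O(\log T)$.

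For all $a>0$,
$$|a-1|+|\log a|\le C\big(\psi(a)+\sqrt{\psi(a)}\big).$$
The Cauchy–Schwarz inequality, the definition of $a_j$ and (8) therefore yield
$$\sum_{j\le T}|w_jg_j-1|=o(T),\qquad\sum_{j\le T}|\log u_j|=o(T).\tag{16}$$
Insert the first estimate in (9). Uniformly in $0\le m\le T$,
$$\mathbb P(J\le m)=P_{m+1}=(m/T)\beta^{m-T}+o(1).$$
Since $T/L\to\kappa$, the variable $J/T$ converges in law, with limiting distribution function $\theta e^{\kappa(1-\theta)}$ on $[0,1]$. Also $\mathbb P(1\le J\le T)\to1$.

It remains to convert $J$ into an amplitude. We have $\rho/w_j\asymp q/T$ for $j\le T$, and $\Lambda_m^2\rho\asymp q$ for $m\le T+1$. By the second estimate in (16), uniformly in $1\le m\le T+1$,
$$
\log(\Lambda_m^2\sigma_m^2)=\log(\Lambda_m^2\rho)+\sum_{j<m}\log(\rho u_j/w_j)=m\log(q/T)+O(T).
$$
If $1\le J\le T$, then $\Lambda_{J+1}\sigma_{J+1}<|X|\le\Lambda_J\sigma_J$. Because $\log(T/q)\to\infty$, on this event
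$$\frac{\log X^2}{T\log(q/T)}=\frac JT+o(1).$$
Finally, $T\log(q/T)\sim\bar t\log(q/\bar t)$, and the limit law has no atoms. The theorem follows. ∎

## V. Conclusion

We determined the statistical minimax convergence rate of first order methods for Gaussian compressed sensing, up to a bounded number of iterations. A superlinear phase of length about $2\log(N/k)$ is followed by convergence at the rate $k/n$ of a known support. The least favorable signals distribute their coefficients over many amplitude scales, with a uniquely determined limiting profile. Constant amplitude benchmarks therefore do not measure the worst case of the best methods.

Our constants grow as $q_0\to1$, and we have not determined their sharp dependence on the distance to the phase transition. The results also take $N\to\infty$ first, so they do not cover iteration counts that grow with $N$.

## References

[1] A. Maleki and R. Baraniuk. Least favorable compressed sensing problems for first order methods. *Proc. IEEE ISIT*, 2011.

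[2] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *Proc. COLT*, 2020. arXiv:2002.12903.

[3] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 99:277–303, 1994.

[4] I. M. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book manuscript, Chapters 4 and 8.

[5] D. L. Donoho, I. M. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory*, 2013. arXiv:1111.1041.

[6] D. L. Donoho, A. Maleki, and A. Montanari. Message passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.*, 106(45):18914–18919, 2009.

[7] S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory*, 2018. arXiv:1507.04793.

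[8] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011. arXiv:1001.3448.

[9] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

[10] Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory*, 2011.

[11] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Trans. Inform. Theory*, 2017. arXiv:1501.03704.

[12] X. Chen, J. Liu, Z. Wang, and W. Yin. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021. arXiv:2110.15900.

[13] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 2009. arXiv:0803.2392.

[14] A. Joseph and A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inform. Theory*, 2014.

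[15] A. Mousavi, A. Maleki, and R. Baraniuk. Consistent parameter estimation for LASSO and approximate message passing. *Ann. Statist.*, 2018.

[16] C. Guo and M. E. Davies. Near optimal compressed sensing without priors: parametric SURE approximate message passing. *IEEE Trans. Signal Process.*, 2015.
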